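\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{xcolor}
\usepackage{framed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\definecolor{shadecolor}{gray}{0.9}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\pos}{pos}

\begin{document}
\title{Truthful and Efficient EFX Lotteries for Binary Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For binary goods, one mechanism is truthful, efficient, envy-free in expectation and EFX in every outcome.
For binary additive chores, only parts of this guarantee were known.
The lottery of Lin, Wu and Zhou (2026) is fair and efficient but can be manipulated, and the truthful mechanism of Sun and Chen (2024) ensures EF1 rather than EFX.
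We show that these requirements are compatible.
For any number of agents with binary additive costs and equal entitlements, we give a mechanism that is truthful in expectation, ex-ante EF and fPO, and ex-post EFX and fPO.
It solves a set cover problem, and our implementation takes time exponential in the number $n$ of agents.
We also give a polynomial-time mechanism with the same guarantees, except that ex-ante EF is replaced by ex-ante proportionality and expected envy at most $1/n$.
Finally, randomization and equal entitlements are both necessary, even if efficiency is dropped.
For two agents, no deterministic truthful mechanism guarantees EFX, and for every pair of unequal weights, no truthful-in-expectation mechanism guarantees weighted EFX.
\end{abstract}

\section{Introduction}
A rule for dividing $m$ indivisible items among $n$ agents has to learn their preferences from their own reports.
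Its fairness and efficiency guarantees say little if the agents gain by lying.
Under general additive valuations, truthfulness and fairness are in sharp conflict: no deterministic truthful mechanism that allocates all goods is envy-free up to one item (EF1), even for two agents~\cite{ABCM17}.

Binary preferences are the best-known exception.
For goods, Halpern et al.~\cite{HPPS20} and Babaioff et al.~\cite{BEF21} showed that maximum Nash welfare with suitable tie-breaking is truthful, fair and efficient.
With random priorities, the mechanism of~\cite{BEF21} is envy-free (EF) in expectation, and each of its outcomes is envy-free up to any item (EFX).

We ask for the same guarantee for binary additive chores, where every chore costs every agent either $0$ or $1$.
The methods for goods do not carry over.
An unwanted good can be discarded, whereas a chore that costs $1$ to everyone must still be done.
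Moreover, EFX treats chores of cost zero strictly.
As in~\cite{TWYZ25,LWZ26}, we require that an agent's envy vanishes after the removal of \emph{any} of her chores, so an agent who holds a chore that is free for her may not envy anyone.
Efficiency forces agents to hold such chores.
Hence a single reported zero can determine who does a costly chore.

\paragraph{Best-of-Both-Worlds.}
Tao et al.~\cite{TWYZ25} proved that binary additive chores admit an allocation that is EFX and fractionally Pareto optimal (fPO).
Lin et al.~\cite{LWZ26} strengthened this to a lottery over such allocations that is also ex-ante EF.
Neither paper considers incentives.
Sun and Chen~\cite{SC24} gave a mechanism that is truthful in expectation (TIE), ex-ante EF and efficient, but whose outcomes are only guaranteed to be EF1.
Both lotteries split the chores that are costly for everyone as evenly as possible.
Example~\ref{example:even} shows that no mechanism that does so can be TIE, EFX and efficient.

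\begin{center}\begin{minipage}{0.95\linewidth}
\noindent\textbf{Question 1.}
\textit{Is there a truthful mechanism for binary chores that is efficient, ex-ante EF and ex-post EFX?}
\end{minipage}\end{center}

\paragraph{Deterministic and Weighted Mechanisms.}
For binary goods, truthfulness and EFX can be obtained without randomization~\cite{BEF21}.
For binary chores with known costs, weighted EFX (WEFX) and fPO can be obtained under arbitrary entitlements~\cite{LWZ26}.
One may hope to add either feature to an answer to Question~1.

\begin{center}\begin{minipage}{0.95\linewidth}
\noindent\textbf{Question 2.}
\textit{Can a truthful EFX mechanism for binary chores be deterministic, or respect unequal entitlements?}
\end{minipage}\end{center}

\subsection{Our Contribution}
We answer Question~1 affirmatively for truthfulness in expectation, and Question~2 negatively.

\paragraph{Truthfulness with Best-of-Both-Worlds Fairness.}
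Our first mechanism selects a smallest set of agents who can do, at no cost, all chores that are free for someone.
Each selected agent is excused from one costly chore.
Minimality makes the free chores of a selected agent look costly to the agents who might otherwise envy her too much.
It also ensures that an agent can lower the total load only by doing chores that she falsely declared free.

\begin{center}\begin{minipage}{0.97\linewidth}
\begin{shaded}
\noindent{\bf Result 1} (Theorem~\ref{theorem:cover}){\bf .}
{\em For binary additive chores and any number of unweighted agents, there is a TIE mechanism that is ex-ante EF and fPO, and ex-post EFX and fPO. An outcome can be sampled in time $2^n\cdot\mathrm{poly}(n,m)$.}
\end{shaded}
\end{minipage}\end{center}

\paragraph{A Polynomial-Time Mechanism.}
Minimum set cover is NP-hard, and the proof of Result~1 uses exact optimality.
Our second mechanism involves no optimization.
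The agents move in a random round-robin order, and each mover takes all chores that are free for her, including those held by others.
An agent is charged one costly chore whenever everything she took in one turn has been taken again.
The process is periodic, so an agent's expected share of costly chores grows linearly in the cases where truthfulness requires it.

\begin{center}\begin{minipage}{0.97\linewidth}
\begin{shaded}
\noindent{\bf Result 2} (Theorem~\ref{theorem:rr}){\bf .}
{\em For binary additive chores and $n$ unweighted agents, there is a polynomial-time TIE mechanism that is ex-ante proportional and fPO, and ex-post EFX and fPO. The expected envy of any agent towards any other is at most $1/n$.}
\end{shaded}
\end{minipage}\end{center}

To the best of our knowledge, these are the first truthful mechanisms that guarantee EFX for binary chores.
Truthfulness and EFX are exact in both results.
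We do not know whether the term $1/n$ can be removed in polynomial time.

\paragraph{Impossibility Results.}
Our negative results do not assume efficiency.

\begin{center}\begin{minipage}{0.97\linewidth}
\begin{shaded}
\noindent{\bf Result 3} (Theorems~\ref{theorem:det} and~\ref{theorem:weighted}){\bf .}
{\em Consider two agents with binary additive costs and an unrestricted number of chores. With equal weights, no deterministic truthful mechanism guarantees EFX. With any unequal weights, no TIE mechanism guarantees ex-post WEFX.}
\end{shaded}
\end{minipage}\end{center}

\subsection{Related Work}

\paragraph{Truthful Mechanisms for Binary Preferences.}
The mechanisms of~\cite{HPPS20,BEF21} leave unwanted goods unallocated.
Babaioff et al.~\cite{BEF21} also showed that no deterministic truthful mechanism for binary goods is EFX, maximizes welfare and allocates everything.
Theorem~\ref{theorem:det} is a counterpart for chores that needs no welfare requirement.
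The mechanism of Sun and Chen~\cite{SC24} is stronger than ours in two respects: it is group strategyproof in expectation, and it covers restricted additive costs.
They also ruled out deterministic truthful mechanisms that are Pareto optimal and equitable up to one item.
For divisible chores with piecewise uniform costs, Bei et al.~\cite{BHS18} gave a truthful and envy-free mechanism for two agents.

\paragraph{Fair Lotteries for Chores.}
Under general additive costs, EFX allocations need not exist~\cite{HT26}.
In that domain, Lin, Tao, Wu and Zhang~\cite{LTWZ26} gave a TIE mechanism that is ex-ante EF and approximates the maximin share within a factor of $1.97$ ex-post.
It assigns each chore to each agent with probability $1/n$, which is inefficient on binary instances in general.

We use three ideas from earlier work.
Our criterion for EFX (Lemma~\ref{lemma:efx}) adapts the feasible configurations of~\cite{LWZ26}.
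Proving ex-ante EF by exchanging two agents is a standard argument, which is also used there.
Round-robin with stealing appears in the Yankee Swap algorithm for goods~\cite{VZ23}, although its stealing rule and analysis differ from ours.

\section{Preliminary}
There is a set $N$ of $n\ge2$ agents and a set $M$ of $m$ chores.
Agent $i$ has a \emph{free set} $Z_i\subseteq M$, and her cost for a bundle $S$ is $c_i(S)=|S\setminus Z_i|$.
She also has a publicly known weight $w_i>0$.
All weights are equal except in Theorem~\ref{theorem:weighted}.
An allocation $\bX=(X_1,\dots,X_n)$ is an ordered partition of $M$.
We write
$$
M^0=\bigcup_{i\in N}Z_i,\qquad M^+=M\setminus M^0,\qquad u=|M^+|,
$$
and call the chores in $M^+$ \emph{common}.
A chore is \emph{private} to agent $i$ if it lies in $Z_i$ and in no other free set.
For a real number $a$, let $(a)_+=\max\{a,0\}$.

\begin{definition}[WEFX and EFX]
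An allocation $\bX$ is WEFX if $c_i(X_i\setminus\{e\})/w_i\le c_i(X_j)/w_j$ for all $i,j\in N$ and all $e\in X_i$.
When the weights are equal, it is called EFX.
\end{definition}

\begin{definition}[Ex-ante and Ex-post Guarantees]
A random allocation $\bX$ is ex-ante EF if $\Ex[c_i(X_i)]\le\Ex[c_i(X_j)]$ for all $i,j$.
It is ex-ante proportional if $\Ex[c_i(X_i)]\le c_i(M)/n$ for all $i$.
It has a property ex-post if every allocation in its support has that property.
\end{definition}

An allocation is fPO if no fractional allocation makes some agent better off and no agent worse off.
A lottery is ex-ante fPO if the same holds for its expected costs.
A \emph{mechanism} maps reported free sets to a random allocation.
Its fairness and efficiency are evaluated at the reported profile, and its running time is the time needed to sample an outcome.

\begin{definition}[TIE]
A mechanism is truthful in expectation if, for every agent and all reports of the others, reporting her true free set minimizes her expected cost.
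A deterministic TIE mechanism is called truthful.
\end{definition}

For an allocation $\bX$, let $Q_i=X_i\cap M^0$ and $x_i=|X_i\cap M^+|$.
We call a mechanism \emph{regular} if it first chooses the sets $Q_i\subseteq Z_i$ and the numbers $x_i$, possibly at random, and then distributes $M^+$ uniformly at random subject to these numbers.
Every outcome of a regular mechanism has total cost $u$, and no fractional allocation has a smaller total cost.
Hence a regular mechanism is ex-ante and ex-post fPO.

Define the \emph{load} of agent $i$ as $\ell_i=x_i+1$ if $Q_i\ne\emptyset$, and $\ell_i=x_i$ otherwise.

\begin{lemma}\label{lemma:efx}
An allocation with $Q_i\subseteq Z_i$ for all $i$ is EFX if one of the following holds.
\begin{itemize}
\item Every load is at most one.
\item Any two loads differ by at most one, and $Q_j\not\subseteq Z_i$ whenever $\ell_i>\ell_j$ and $Q_j\neq\emptyset$.
\end{itemize}
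\end{lemma}
\begin{proof}
For every $e\in X_i$ we have $c_i(X_i\setminus\{e\})\le\ell_i-1$, which settles the first case.
In the second case, if $\ell_j\ge\ell_i$, then $c_i(X_j)\ge x_j\ge\ell_i-1$.
Otherwise, the assumption on $Q_j$ gives $c_i(X_j)\ge\ell_j=\ell_i-1$.
\end{proof}

\paragraph{Misreports.}
Both proofs of truthfulness use the following notation.
Fix an agent $i$ with true free set $Z$, and let $H$ be the union of the sets reported by the others.
Suppose that she reports $W$.
Let
$$
h=|Z\setminus(W\cup H)|\qquad\text{and}\qquad f=|W\setminus(Z\cup H)|
$$
count the private chores that she hides and that she falsely claims.
If the truthful profile has $u$ common chores, then the reported profile has $u'=u+h-f$.
Under the report $W$, let $y=\Ex[x_i]$ and $g=\Ex[|Q_i\setminus Z|]$.

\begin{lemma}\label{lemma:dilute}
In a regular mechanism, the expected true cost of reporting $W$ equals $y+g$ if $h=0$, and is at least $\frac{u}{u+h}(y+g)$ if $h>0$.
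\end{lemma}
\begin{proof}
Exactly $h$ of the $u'$ reported common chores are free for agent $i$.
This proves the claim for $h=0$.
For $h>0$, her expected cost is $y+g-hy/u'$.
She always receives the $f$ falsely claimed private chores, so $g\ge f$.
Together with $y\le u'$, this gives $y/u'\le(y+g)/(u'+f)=(y+g)/(u+h)$.
\end{proof}

We will combine this lemma with the inequality
\begin{equation}\label{eq:linear}
\frac{u}{u+h}\,(u+h-b)_+=\Bigl(u-\frac{ub}{u+h}\Bigr)_+\ge(u-b)_+\qquad\text{for } b\ge0,\ h>0 .
\end{equation}

\section{A Truthful Best-of-Both-Worlds Mechanism}\label{section:cover}
We first show why the common chores cannot always be split evenly.

\begin{example}\label{example:even}
Consider a TIE mechanism that is ex-post EFX and fPO, with two agents and four chores.
Let $Z_1=\{a\}$ and $Z_2=\emptyset$.
Agent $1$ receives $a$, so she envies no one and gets at most one of the three common chores.
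Let $b$ be the common chore that she receives most often.
If her true free set is $\{a,b\}$, then reporting $\{a\}$ costs her at most $2/3$ in expectation.
The truthful report must cost no more, whereas an even split of the two remaining chores would cost her $1$.
\end{example}

\paragraph{High-Level Idea.}
The example shows that an agent must get credit for doing free chores.
We give one unit of credit to every holder of free chores and balance the loads instead of the costs.
The number of holders is minimized, so the total load does not depend on the random order of the agents.

\subsection{The Minimum Cover Mechanism}
A \emph{cover} is a set $\Gamma\subseteq N$ with $\bigcup_{i\in\Gamma}Z_i=M^0$.
Let $\kappa$ be the minimum size of a cover, and let $L=u+\kappa$.
Given an order of the agents, let $\pos(i)$ be the position of agent $i$.
The \emph{score} of $\Gamma$ is $\sum_{i\in\Gamma}2^{-\pos(i)}$.
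Distinct sets have distinct scores.

\begin{algorithm}[!ht]
\caption{Minimum Cover Mechanism}\label{alg:cover}
\KwIn{Reported free sets $Z_1,\dots,Z_n$}
Draw a uniformly random order of the agents\;
Let $\Gamma$ be the cover of size $\kappa$ with the highest score\;
Give each chore in $M^0$ to the first member of $\Gamma$ for whom it is free\;
\eIf{$L\ge n$}{
Write $L=sn+r$ with $0\le r<n$\;
Set $\ell_i=s+1$ for the first $r$ agents and $\ell_i=s$ for the others\;
Set $x_i=\ell_i-1$ for $i\in\Gamma$ and $x_i=\ell_i$ for $i\notin\Gamma$\;
}{
Set $x_i=1$ on a uniformly random $u$-subset of $N\setminus\Gamma$, and $x_i=0$ elsewhere\;
}
Distribute $M^+$ uniformly at random so that each agent $i$ receives $x_i$ chores\;
\end{algorithm}

By minimality, $Q_i\ne\emptyset$ for every $i\in\Gamma$, so the numbers $\ell_i$ in Algorithm~\ref{alg:cover} are indeed the loads.
Let $\gamma_i=\Pr[i\in\Gamma]$ and
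$$
\alpha=\min\Bigl\{\frac{u+\kappa}{n},\ \frac{u}{n-\kappa}\Bigr\},
$$
where the second term is infinite if $\kappa=n$.
If $L\ge n$, then $\alpha=L/n$ and $\Ex[x_i]=\alpha-\gamma_i$.
If $L<n$, then $\alpha=u/(n-\kappa)<1$ and $\Ex[x_i]=\alpha(1-\gamma_i)$.
In both cases,
$$
\Ex[x_i]=F(\alpha,\gamma_i),\qquad\text{where } F(\alpha,\gamma)=(1-\gamma)\,\alpha+\gamma\,(\alpha-1)_+ .
$$
The function $F$ is non-decreasing in $\alpha$, and its slope in $\gamma$ lies in $[-1,0]$.
In particular, $\Ex[x_i]\ge(L-n)_+/n$, with equality if $\gamma_i=1$.
The bound on the slope also shows that, for every agent $j$ and every set $Z$,
\begin{equation}\label{eq:view}
\Ex\bigl[x_j+|Q_j\setminus Z|\bigr]\ \ge\ F\bigl(\alpha,\ \Pr[j\in\Gamma\text{ and }Q_j\subseteq Z]\bigr).
\end{equation}

\subsection{Fairness}

\begin{lemma}\label{lemma:coverfair}
Algorithm~\ref{alg:cover} is ex-post EFX and ex-ante EF.
\end{lemma}
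\begin{proof}
Let $i\ne j$, and suppose that $j\in\Gamma$ and $Q_j\subseteq Z_i$.
Then $\Gamma_1=(\Gamma\setminus\{j\})\cup\{i\}$ is a cover.
By the choice of $\Gamma$, we have $i\notin\Gamma$, and $j$ precedes $i$.

If $L<n$, every load is at most one.
If $L\ge n$ and $\ell_i>\ell_j$, then $i$ precedes $j$, so a nonempty $Q_j$ is not contained in $Z_i$.
Lemma~\ref{lemma:efx} gives EFX in both cases.

For ex-ante EF, take an order in which $j\in\Gamma$ and $Q_j\subseteq Z_i$, and exchange $i$ and $j$.
The new score of $\Gamma_1$ equals the old score of $\Gamma$.
The score of a cover without $i$ does not increase, because $j$ moves to a later position.
Hence $\Gamma_1$ beats every minimum cover without $i$, and the cover chosen in the new order contains $i$.
The exchange is injective on orders, so $\Pr[j\in\Gamma\text{ and }Q_j\subseteq Z_i]\le\gamma_i$.
Now~\eqref{eq:view} gives $\Ex[c_i(X_j)]\ge F(\alpha,\gamma_i)=\Ex[c_i(X_i)]$.
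\end{proof}

\subsection{Truthfulness}

\begin{lemma}\label{lemma:covertie}
Algorithm~\ref{alg:cover} is TIE.
\end{lemma}
\begin{proof}
Primed symbols refer to the report $W$ of agent $i$, and unprimed symbols to her true set $Z$.
Let $\Delta=\kappa+f-\kappa'$, so that $L+h=L'+\Delta$.
For an order $\pi$, let $g_\pi=|Q'_i\setminus Z|$.
We make two observations.
\begin{enumerate}
\item[(i)] Suppose that $i\in\Gamma'$ in the order $\pi$.
Exactly $g_\pi-f$ chores of $Q'_i\setminus Z$ lie in $H$.
For each of them, add to $\Gamma'$ another agent who lists it.
The result is a cover for the true profile, so $g_\pi\ge\Delta$.
If $g_\pi=\Delta$, then some minimum cover for the true profile contains $i$.
\item[(ii)] Suppose that $i\notin\Gamma'$ in some order.
Then $f=0$ and $\Gamma'$ covers $H$.
Hence $\Delta\le1$, and $\Delta\le0$ if $Z\subseteq H$.
\end{enumerate}

\paragraph{Case 1: $Z\not\subseteq H$.}
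Agent $i$ belongs to every cover for the true profile, so her truthful cost is $(u-b)_+/n$ with $b=n-\kappa$.
By Lemma~\ref{lemma:dilute} and~\eqref{eq:linear}, it suffices to show that
$$
y+g\ \ge\ \frac{(u+h-b)_+}{n}=\frac{(L'+\Delta-n)_+}{n}.
$$
Since $y\ge(L'-n)_+/n$, this holds if $\Delta\le0$.
It also holds if $\Delta\ge2$, because then (i) and (ii) give $g\ge\Delta$.
Let $\Delta=1$.
If $L'<n$, the right-hand side is zero.
Otherwise $y=L'/n-\gamma'_i$, and (i) gives $g\ge\gamma'_i$.
Thus $y+g\ge L'/n$, which suffices.

\medskip
In the remaining cases $Z\subseteq H$.
Then $h=0$, the misreport costs $y+g$, and $L=L'+\Delta$.

\paragraph{Case 2: $Z\subseteq H$ and $\Delta\ge1$.}
By (i) and (ii), every order has $i\in\Gamma'$ and $g_\pi\ge\Delta$.
If $L<n$, the truthful cost is less than $1\le g$.
Otherwise the truthful cost is $L/n-\gamma_i$, while $y\ge(L-\Delta)/n-1$.
If $g_\pi\ge\Delta+1$ for all $\pi$, then $y+g\ge L/n$.
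If not, (i) provides a minimum cover for the true profile that contains $i$.
Then $i\in\Gamma$ whenever she comes first, so $\gamma_i\ge1/n$, and
$$
y+g\ge\frac{L-\Delta}{n}-1+\Delta\ge\frac{L-1}{n}\ge\frac Ln-\gamma_i .
$$

\paragraph{Case 3: $Z\subseteq H$ and $\Delta\le0$.}
If $f\ge1$, then $y+g\ge L'/n\ge L/n\ge\alpha$, which is at least the truthful cost.
Let $f=0$.
Then $u'=u$ and $\kappa'\ge\kappa$, so $\alpha'\ge\alpha$.
Consider an order in which $i\in\Gamma'$ and $Q'_i\subseteq Z$.
Then $\Gamma'$ is a cover for the true profile.
If $i\notin\Gamma$, then $\Gamma$ is also a cover for the reported profile.
Both choices would then have compared $\Gamma$ with $\Gamma'$ by the same rule, forcing $\Gamma=\Gamma'$, a contradiction.
Hence $\Pr[i\in\Gamma'\text{ and }Q'_i\subseteq Z]\le\gamma_i$.
By~\eqref{eq:view}, $y+g\ge F(\alpha',\gamma_i)\ge F(\alpha,\gamma_i)$.
\end{proof}

Algorithm~\ref{alg:cover} is regular, and $\Gamma$ can be found by enumerating all sets of agents.
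We have therefore proved the following theorem.

\begin{theorem}\label{theorem:cover}
For binary additive chores and unweighted agents, Algorithm~\ref{alg:cover} is TIE, ex-ante EF and fPO, and ex-post EFX and fPO.
It runs in time $2^n\cdot\mathrm{poly}(n,m)$.
\end{theorem}

\section{A Polynomial-Time Truthful Mechanism}\label{section:rr}

\paragraph{High-Level Idea.}
In Section~\ref{section:cover}, hiding a private chore was unprofitable because the expected share of its owner had the form $(u-b)_+/n$.
This came from a number of credits that did not depend on the order.
We now let the free chores keep moving between the agents.
The number of credits varies over time, but it is periodic after the first round.
Averaging over the starting agent restores the same linear form.

\subsection{Round-Robin with Stealing}
A \emph{run} is specified by the reported sets, an order of the agents, and an integer \emph{budget} $v\ge0$.
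The mechanism uses $v=u$, but the analysis needs other budgets too.
The turns $1,2,\dots$ are assigned to the agents cyclically, and turn $t$ belongs to \emph{round} $\lceil t/n\rceil$.
Let $Z(t)$ be the set reported by the owner of turn $t$.
When this turn is \emph{played}, its owner takes every chore in $Z(t)$, whether it is unallocated or held by someone.

For $t\ge\sigma$, the \emph{packet} of turn $\sigma$ at time $t$ is
$$
P(\sigma,t)=Z(\sigma)\setminus\bigcup_{\sigma<\rho\le t}Z(\rho).
$$
Packets of different turns at the same time are disjoint.
Turn $\sigma$ \emph{expires} at the first time $t\ge\sigma$ with $P(\sigma,t)=\emptyset$.
This happens no later than $\sigma+n$, and exactly at $\sigma+n$ if and only if its owner has a private chore.
Let $E(t)$ be the set of turns that have expired by time $t$, and let $D(t)=|E(t)|$.
Thus $D(0)=0$ and $D(t)\ge t-n$.

A run \emph{charges} exactly $v$ turns, and $x_i$ is the number of charged turns of agent $i$.
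The \emph{final turn} is the first $t$ with $D(t)>v$, and its owner is the \emph{mover}.
We play the turns before $t$ and charge all of $E(t-1)$.
This leaves $r=v-D(t-1)$ charges.
Let $\sigma_1<\dots<\sigma_d$ be the turns that expire at $t$, so $d>r$.
There are three endings.
\begin{itemize}
\item[(E1)] If $\sigma_1$ and $t$ are in the same round, we \emph{select} $\sigma_1,\dots,\sigma_r$ and charge them.
\item[(E2)] If $\sigma_1$ is in an earlier round and $r\ge1$, we select $\sigma_1,\dots,\sigma_{r+1}$ and charge them. We then \emph{waive} the charge of the mover's previous turn $t-n$.
\item[(E3)] If $\sigma_1$ is in an earlier round and $r=0$, nothing more happens.
\end{itemize}
In (E1) and (E2), the mover takes all of $Z(t)$ except the packets $P(\sigma_k,t-1)$ of the unselected turns among $\sigma_1,\dots,\sigma_d$.

If $Z(t)=\emptyset$, then $d=1$, $\sigma_1=t$ and $r=0$, so nothing moves.
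Otherwise all of $\sigma_1,\dots,\sigma_d$ lie in $[t-n,t-1]$.
In (E2), turn $t-n$ either lies in $E(t-1)$ or equals $\sigma_1$, so it has a charge to waive.
Let $C$ be the resulting set of charged turns.
Then $|C|=v$ and $C\subseteq E(t)$.

\begin{algorithm}[!ht]
\caption{Round-Robin with Stealing}\label{alg:rr}
\KwIn{Reported free sets $Z_1,\dots,Z_n$}
Draw a uniformly random order of the agents, and set $v=|M^+|$\;
Find the first turn $t$ with $D(t)>v$\;
Play the turns $1,\dots,t-1$ and charge every turn in $E(t-1)$\;
Apply the appropriate ending (E1), (E2) or (E3)\;
Give each unallocated chore in $M^0$ to the first agent for whom it is free\;
Match $M^+$ to the charged turns uniformly at random, and give each chore to the owner of its turn\;
\end{algorithm}

The next example shows the purpose of the waiver.

\begin{example}
Let three agents move in the order $1,2,3$, with free sets $\{a,b\}$, $\{a\}$ and $\{b\}$, and let $v=2$.
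Turn $1$ expires at time $3$, and turns $2$ and $3$ expire at time $4$.
If only turn $2$ were selected, agent $1$ would hold $a$ and a common chore while agent $3$ holds only $b$, which violates EFX.
Ending (E2) gives $\{a,b\}$ to agent $1$ and one common chore to each other agent.
\end{example}

Let $E_-(\tau)$ be the set of turns in $E(\tau)$ that do not belong to the owner of $\tau$.

\begin{lemma}\label{lemma:facts}
Every run with budget $v$ and final turn $t$ has the following properties.
\begin{enumerate}
\item[(a)] All turns before $t-n$ are charged, and no turn from $t$ on is charged. Hence the charged turns of agent $i$ are her first $x_i$ turns.
\item[(b)] If $v\le D(t')$, then $C\subseteq E(t')$.
\item[(c)] If $\tau$ is the $x$-th turn of its owner and is charged, then $v\ge|E_-(\tau)|+x$.
\item[(d)] If the owner of $\tau$ has a private chore, then $\tau$ is charged if and only if $v\ge D(\tau+n)$.
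\item[(e)] Suppose that $\tau$ expires at $t$ and $t-n<\tau<t$. Let $\Lambda=E(t-1)\cup\{\sigma\in E(t):\sigma<\tau\}$. Let $\chi=1$ if some turn before $\tau$ expires at $t$ and lies in an earlier round than $t$, and let $\chi=0$ otherwise. Then $\tau$ is uncharged if and only if $v\le|\Lambda|-\chi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A turn before $t-n$ lies in $E(t-1)$ and is not waived.
All selected turns precede $t$.
Every agent has at most one turn in $[t-n,t-1]$.

(b) This is clear if $t\le t'$.
Otherwise $D(t-1)\le v\le D(t')\le D(t-1)$, so $r=0$ and $C=E(t-1)=E(t')$.

(c) The first $x-1$ turns of the owner lie in $E(\tau)$.
If $Z(\tau)\ne\emptyset$, then $\tau\notin E(\tau)$, and (b) gives $v>D(\tau)=|E_-(\tau)|+x-1$.
If $Z(\tau)=\emptyset$, then only $\tau$ expires at time $\tau$, and (b) gives $v>D(\tau-1)=|E_-(\tau)|+x-1$.

(d) If $v\ge D(\tau+n)$, then $t>\tau+n$ and (a) applies.
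Otherwise $t\le\tau+n$.
If $t<\tau+n$, then $\tau\notin E(t)$.
If $t=\tau+n$, then $\sigma_1=\tau$, and neither (E2) nor (E3) leaves $\tau$ charged.

(e) Write $\tau=\sigma_k$.
The inequality is equivalent to $r+\chi<k$.
If $r=0$, then $\tau$ is uncharged, and the inequality holds because $\chi=1$ implies $k\ge2$.
If $r\ge1$ and $k=1$, then $\tau$ is charged and the inequality fails.
If $r\ge1$ and $k\ge2$, then exactly $r+\chi$ turns are selected.
\end{proof}

\subsection{Ex-post Guarantees}

\begin{lemma}\label{lemma:rrefx}
Algorithm~\ref{alg:rr} is ex-post EFX.
\end{lemma}
\begin{proof}
Let the final turn $t$ lie in round $s+1$.
If $s=0$, the ending is (E1), and the chores of $M^0$ that remain unallocated are free only for agents after the mover.
A charged agent therefore holds just one common chore.
All loads are at most one, and Lemma~\ref{lemma:efx} applies.

Let $s\ge1$, so that all of $M^0$ is allocated before turn $t$.
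For an agent other than the mover, all her played turns except the latest are charged.
The latest is charged exactly when she ends with no chore of $M^0$.
Her load is therefore $s+1$ if she has played in round $s+1$, and $s$ otherwise.
In (E3), the same reasoning gives the mover load $s$.
In (E2), she has $s-1$ charges and a nonempty set of free chores, so her load is $s$.
In (E1), turn $t-n$ lies in $E(t-1)$, so she has $s$ charges and load $s$ or $s+1$.

It remains to consider agents with $\ell_i=s+1$, $\ell_j=s$ and $Q_j\ne\emptyset$.
If $i$ is the mover, the ending is (E1).
The latest turn $\sigma$ of $j$ lies in round $s$, so it does not expire at $t$.
Hence $Q_j=P(\sigma,t)$, which is disjoint from $Z_i$.

If $i$ is not the mover, she has played in round $s+1$.
Then $Z_i$ is disjoint from $P(\sigma,t-1)$ for every $\sigma$ in round $s$.
The set $Q_j$ meets such a packet: take $\sigma=\sigma_1$ if $j$ is the mover in (E2), and the latest played turn of $j$ otherwise.
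In all cases $Q_j\not\subseteq Z_i$, and Lemma~\ref{lemma:efx} applies.
\end{proof}

\subsection{Truthfulness}
A uniformly random order can be drawn by first choosing a cyclic order and then one of its $n$ rotations.

\begin{lemma}\label{lemma:rrlinear}
Fix a cyclic order and an agent $i$ with a private chore.
There is a number $b\ge0$ such that, for every budget $v$, the average of $x_i$ over the $n$ rotations is $(v-b)_+/n$.
\end{lemma}
\begin{proof}
Let $\tau$ be a turn of $i$.
At time $\tau+n$, the unexpired turns are among the last $n$.
Their number $k\le n$ depends on the cyclic order, but not on the rotation or on $\tau$.
Thus $D(\tau+n)=\tau+b$ with $b=n-k$.
By Lemma~\ref{lemma:facts}(d), $x_i$ counts her turns $\tau\le v-b$.
Each turn belongs to her in exactly one rotation.
\end{proof}

We next compare two runs $A$ and $B$.
Superscripts indicate the run, and the subscripts $p$ and $q$ refer to positions in the order.
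Position $p$ has the set $Z$ in $A$ and the set $W$ in $B$.
We call $(A,B)$ a \emph{report pair} if the runs agree at all other positions.
We call it an \emph{exchange pair} if one further position $q$ has $W$ in $A$ and $Z$ in $B$, and the runs agree elsewhere.
In both cases, a turn at a position other than $p$ and $q$ is \emph{neutral}.

\begin{lemma}\label{lemma:mono}
Let $(A,B)$ be a report pair or an exchange pair with the same budget $v$.
Let $t$ be the final turn of $B$, and let $\tau$ be a turn at position $p$ with $\tau<t<\tau+n$.
If $\tau\notin C^B$ and $Q^B_p\subseteq Z$, then $\tau\notin C^A$.
\end{lemma}
\begin{proof}
Turn $\tau$ is not waived in $B$, so $\tau\notin E^B(t-1)$.
Let $t^\circ=t$ if $\tau\notin E^B(t)$.
Otherwise $\tau$ expires at $t$ but is not selected, and we let $t^\circ=t-1$.
In both cases position $p$ keeps the packet $P^B(\tau,t^\circ)$, so
$$
\emptyset\ne P^B(\tau,t^\circ)\subseteq Z .
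$$
Hence no turn in $(\tau,t^\circ]$ is at position $q$, and the two runs agree on this interval.
It follows that
\begin{equation}\label{eq:covered}
\tau\notin E^A(t^\circ)\qquad\text{and}\qquad Z\cup W\subseteq\bigcup_{\tau\le\rho\le t^\circ}Z^A(\rho).
\end{equation}
Let $\sigma<\tau$.
If $\sigma$ is not neutral, then \eqref{eq:covered} gives $\sigma\in E^A(t^\circ)$.
If $\sigma$ is neutral, then $P^A(\sigma,t^\circ)$ avoids $Z$, $W$ and the sets of all neutral turns in $(\sigma,t^\circ]$.
In either case,
\begin{equation}\label{eq:older}
P^A(\sigma,t^\circ)\subseteq P^B(\sigma,t^\circ)\setminus Z\qquad\text{for all }\sigma<\tau .
\end{equation}

Suppose first that $t$ is at position $q$.
Then $t^\circ=t-1$ and $Z^B(t)=Z$.
By~\eqref{eq:older}, every turn of $E^B(t)$ before $\tau$ lies in $E^A(t-1)$.
Every selected turn of $B$ precedes $\tau$, and the runs agree on $(\tau,t-1]$.
Hence $C^B\subseteq E^A(t-1)$ and $v\le D^A(t-1)$.
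Lemma~\ref{lemma:facts}(b) gives $\tau\notin C^A$.

Suppose now that $t$ is neutral, so the runs agree on $(\tau,t]$.
By~\eqref{eq:older},
\begin{equation}\label{eq:nested}
E^B(t')\setminus\{\tau\}\subseteq E^A(t')\qquad\text{for }t'\in\{t^\circ,t\}.
\end{equation}
In particular, $C^B\subseteq E^A(t)\setminus\{\tau\}$.
If $\tau\notin E^A(t)$ or $v\le D^A(t-1)$, then Lemma~\ref{lemma:facts}(b) finishes the proof.
Otherwise $t^\circ=t-1$, turn $\tau$ expires at $t$ in both runs, and $D^A(t-1)<v<D^A(t)$.
Thus $t$ is also the final turn of $A$, and Lemma~\ref{lemma:facts}(e) applies to both runs.

By~\eqref{eq:nested}, $\Lambda^B\subseteq\Lambda^A$.
Suppose that $\chi^A=1$ and $\chi^B=0$, and let $\sigma$ witness $\chi^A=1$.
Then $\sigma\notin E^B(t-1)$ by~\eqref{eq:nested}, and hence $\sigma\notin E^B(t)$ because $\chi^B=0$.
So $\sigma\in\Lambda^A\setminus\Lambda^B$.
In every case, therefore, $|\Lambda^A|-\chi^A\ge|\Lambda^B|-\chi^B\ge v$, which gives $\tau\notin C^A$.
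\end{proof}

The next lemma holds for every order.
It says that an agent pays for each charge she avoids by holding a falsely claimed chore.

\begin{lemma}\label{lemma:report}
Let $(A,B)$ be a report pair, let $H$ be the union of the sets at the other positions, and let $f=|W\setminus(Z\cup H)|$.
If $A$ has budget $v+f$ and $B$ has budget $v$, then
$$
x^A_p\le x^B_p+|Q^B_p\setminus Z| .
$$
\end{lemma}
\begin{proof}
Assume that $x=x^A_p\ge1$.
Let $\tau$ be the $x$-th turn at position $p$, so $\tau\in C^A$.
Let $t$ be the final turn of $B$.
Note that $W\setminus H\subseteq Q^B_p$.

\paragraph{Case 1: $t\le\tau$.}
Run $B$ charges $v-x^B_p$ neutral turns.
For each such turn $\sigma\notin E^A_-(\tau)$, choose a chore $e_\sigma\in P^A(\sigma,\tau)$.
These chores are distinct and lie in $H\setminus Z$.
Since $\sigma\in C^B$, the chore $e_\sigma$ is taken in $B$ at some turn in $(\sigma,t]$.
No neutral turn in $(\sigma,\tau]$ lists it, so it ends in $Q^B_p$.
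Counting also the $f$ chores in $W\setminus(Z\cup H)$, we obtain
$$
|Q^B_p\setminus Z|\ \ge\ f+v-x^B_p-|E^A_-(\tau)|\ \ge\ x-x^B_p ,
$$
where the last step is Lemma~\ref{lemma:facts}(c) for run $A$.

\paragraph{Case 2: $t>\tau$.}
Here $x^B_p\ge x-1$.
The claim can fail only if $\tau\notin C^B$ and $Q^B_p\subseteq Z$, so assume both.
Then $f=0$ and the budgets agree.
Lemmas~\ref{lemma:facts}(a) and~\ref{lemma:mono} leave only $t=\tau+n$.

All turns before $\tau$ have expired by $t-1$, and the runs agree on $(\tau,t)$.
So $E^A(t-1)$ and $E^B(t-1)$ can differ only in $\tau$.
The packet of every selected turn of $B$ lies in $Q^B_p\subseteq Z$, so each such turn other than $\tau$ expires at $t$ in $A$ too.
Hence $C^B\cup\{\tau\}\subseteq E^A(t)$ and $v<D^A(t)$.

Since $\tau\in C^A$, Lemma~\ref{lemma:facts}(d) implies $Z\subseteq H$.
As $f=0$, also $W\subseteq H$.
Thus $\tau$ has expired by $t-1$ in both runs, and $E^A(t-1)=E^B(t-1)$.
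Since $\tau\notin C^B$, run $B$ ends with (E2).
Run $A$ has the same final turn and the same $r$, and the first selected turn of $B$ expires at $t$ in $A$.
So $A$ also ends with (E2) and waives $\tau$, a contradiction.
\end{proof}

\begin{lemma}\label{lemma:rrtie}
Algorithm~\ref{alg:rr} is TIE.
\end{lemma}
\begin{proof}
Let $\phi(v)$ be the expected value of $x_i$ when agent $i$ reports her true set $Z$ and the budget is $v$.
Her truthful cost is $\phi(u)$.
Averaging Lemma~\ref{lemma:report} over all orders, with $v=u'$, gives $y+g\ge\phi(u'+f)=\phi(u+h)$.
If $h=0$, we are done by Lemma~\ref{lemma:dilute}.
If $h>0$, she has a private chore.
Lemma~\ref{lemma:rrlinear} and~\eqref{eq:linear} then give $\frac{u}{u+h}\phi(u+h)\ge\phi(u)$, and Lemma~\ref{lemma:dilute} again finishes the proof.
\end{proof}

\subsection{Ex-ante Guarantees}

\begin{lemma}\label{lemma:prop}
Algorithm~\ref{alg:rr} is ex-ante proportional.
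\end{lemma}
\begin{proof}
Let $\tau$ be the $x$-th turn of agent $i$, and suppose that it is charged.
The unexpired turns of other agents at time $\tau$ have disjoint nonempty packets in $M^0\setminus Z_i$.
Hence $|E_-(\tau)|\ge\tau-x-|M^0\setminus Z_i|$.
Lemma~\ref{lemma:facts}(c) gives $\tau\le u+|M^0\setminus Z_i|=c_i(M)$.
Each of the first $c_i(M)$ turns belongs to her with probability $1/n$.
\end{proof}

To bound the expected envy, we compare two orders that differ by an exchange of two agents.

\begin{lemma}\label{lemma:exchange}
Let $(A,B)$ be an exchange pair with the same budget $v$.
Then $x^A_p\le x^B_p+|Q^B_p\setminus Z|+1$.
If equality holds, then one of the following is true.
\begin{itemize}
\item Run $B$ ends with (E3), and its mover is at position $p$.
\item We have $x^A_p+x^B_q\le x^B_p+x^A_q$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume that $x=x^A_p\ge1$.
Let $\tau$ be the $x$-th turn at position $p$, and let $t$ be the final turn of $B$.

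We first show that $t\ge\tau$.
Every turn up to $\tau-n$ lies in $E^A(\tau)$.
The set of a later neutral turn in $E^B(\tau-1)$ is covered by $Z$ and the sets of subsequent neutral turns before $\tau$, so this turn also lies in $E^A(\tau)$.
Thus $E^B(\tau-1)\setminus E^A_-(\tau)$ contains at most one turn at position $q$ and at most $x-1$ turns at position $p$, and nothing else.
By Lemma~\ref{lemma:facts}(c), $D^B(\tau-1)\le|E^A_-(\tau)|+x\le v$, so $t\ge\tau$.

\paragraph{Case 1: $t=\tau$.}
Suppose that $B$ ends with (E3).
Then either $x^B_p=x-1$, or $x^B_p=x-2$ and position $p$ holds a private chore, which is not in $Z$.
The inequality holds, and so does the first alternative.

For the other endings, we map the $v-x^B_p$ turns of $C^B$ outside position $p$ injectively into $E^A_-(\tau)\cup(Q^B_p\setminus Z)$.
By Lemma~\ref{lemma:facts}(c), this gives $x\le x^B_p+|Q^B_p\setminus Z|$.
A turn in $E^A_-(\tau)$ is mapped to itself.
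For any other turn $\sigma$, choose $e_\sigma\in P^A(\sigma,\tau)$.
These chores are distinct and lie outside $Z$.
We map $\sigma$ to $e_\sigma$ whenever $e_\sigma\in Q^B_p$.
This is always so for a neutral $\sigma$, because in $B$ only position $p$ can take $e_\sigma$ after turn $\sigma$.

One turn may remain, namely the last turn $\sigma$ at position $q$ before $\tau$, with $e_\sigma\in W\setminus Q^B_p$.
The mover did not take $e_\sigma$, so this chore lies in the packet of an unselected turn $\rho$ that expires at $\tau$ in $B$.
This turn is not the mover's own, and no turn in $[\sigma,\tau)$ lists $e_\sigma$ in $B$.
Hence $\tau-n<\rho<\sigma$, and $\rho$ is neutral.
The sets of the turns in $(\rho,\tau]$ have the same union in both runs, so $\rho\in E^A_-(\tau)$.
As $\rho\notin C^B$, we can map $\sigma$ to $\rho$.

\paragraph{Case 2: $t>\tau$.}
Here $x^B_p\ge x-1$, which gives the inequality.
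Suppose that equality holds.
Then $\tau\notin C^B$ and $Q^B_p\subseteq Z$.
Lemmas~\ref{lemma:facts}(a) and~\ref{lemma:mono} give $t=\tau+n$.
Let $\sigma$ be the turn at position $q$ in $(\tau,t)$, and let $R$ be the union of the sets of the turns in $(\sigma,t)$.

In $B$, the packets at time $t-1$ of all turns before $\sigma$ are disjoint from $Z$.
The mover keeps $P^B(\tau,t-1)$, so this packet is empty.
Hence $\tau$ is waived and $B$ ends with (E2).
Its first selected turn $\sigma_1$ has a nonempty packet inside $Z$, so $\sigma_1\ge\sigma$.
The chores of $W\setminus Z$ are not taken by the mover, so they lie in packets of turns after $\sigma_1$.
This shows that $W\subseteq Z\cup R$.
We draw two conclusions.
\begin{enumerate}
\item[(i)] $C^B\cup\{\tau\}\subseteq E^A(t)$.
All turns up to $\tau$ have expired by $t$.
A charged turn in $(\tau,\sigma)$ is followed by the same sets up to time $t$ in both runs.
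Turn $\sigma$ lies in $E^A(t)$ because $W\subseteq Z\cup R$.
A charged turn after $\sigma$ has the same packet in both runs at time $t-1$, and this packet lies in $Z$.
\item[(ii)] $E^A(t-1)\subseteq E^B(t-1)\cup\{\sigma\}$.
All turns up to $\tau$ lie in $E^B(t-1)$.
For the turns in $(\tau,\sigma)$, use $W\cup R\subseteq Z\cup R$.
The runs agree on $(\sigma,t)$.
\end{enumerate}
Therefore $D^A(t-1)\le D^B(t-1)+1\le v<D^A(t)$, and $t$ is the final turn of $A$.

Turn $\sigma_1$ expires at $t$ in $A$ as well.
If $\sigma_1>\sigma$, this follows from (i) and (ii).
If $\sigma_1=\sigma$, then $\emptyset\ne Z\setminus R\subseteq W$, so $P^A(\sigma,t-1)=W\setminus R$ is nonempty, and (i) applies.
Since $\tau\in C^A$, run $A$ does not end with (E2), so it ends with (E3).
Thus $D^A(t-1)=v$, and (ii) gives $\sigma\in E^A(t-1)\setminus E^B(t-1)$.
In particular, $\sigma<\sigma_1$.
So $\sigma$ is charged in $A$ but not in $B$, which means $x^A_q\ge x^B_q+1$.
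Together with $x^A_p=x^B_p+1$, this gives the second alternative.
\end{proof}

\begin{lemma}\label{lemma:envy}
Algorithm~\ref{alg:rr} satisfies $\Ex[c_i(X_i)]\le\Ex[c_i(X_j)]+1/n$ for all $i,j\in N$.
\end{lemma}
\begin{proof}
Let $i\neq j$.
Let $\eta=1$ if the run ends with (E3) and $j$ is the mover, and let $\eta=0$ otherwise.
Consider two orders $A$ and $B$ that differ by the exchange of $i$ and $j$.
Apply Lemma~\ref{lemma:exchange} with $Z=Z_i$ and $W=Z_j$, once to $(A,B)$ and once to $(B,A)$.
We obtain
$$
c_i(X^A_i)+c_i(X^B_i)\le c_i(X^A_j)+c_i(X^B_j)+\eta^A+\eta^B .
$$
Indeed, the second alternative of the lemma implies this directly.
If it occurs in neither application, we add the two resulting inequalities.
Averaging gives $\Ex[c_i(X_i)]\le\Ex[c_i(X_j)]+\Ex[\eta]$.

Fix a cyclic order.
For every turn $t>n$ of agent $j$, the number $k$ of unexpired turns at time $t-1$ is the same, whatever the rotation.
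If $\eta=1$, then $u=D(t-1)=t-1-k$ for such a turn $t$.
So turn $u+k+1$ belongs to $j$, which happens in exactly one rotation.
Hence $\Ex[\eta]\le1/n$.
\end{proof}

Algorithm~\ref{alg:rr} is regular.
Its final turn is at most $u+n+1$, and each turn takes polynomial time.
Lemmas~\ref{lemma:rrefx}, \ref{lemma:rrtie}, \ref{lemma:prop} and~\ref{lemma:envy} now give the following theorem.

\begin{theorem}\label{theorem:rr}
For binary additive chores and $n$ unweighted agents, Algorithm~\ref{alg:rr} runs in polynomial time and is TIE, ex-ante proportional and fPO, and ex-post EFX and fPO.
Moreover, $\Ex[c_i(X_i)]\le\Ex[c_i(X_j)]+1/n$ for all agents $i$ and $j$.
\end{theorem}

\section{Non-existence of Deterministic and Weighted Mechanisms}
In this section there are two agents, and we write a profile as $(Z_1,Z_2)$.
Both proofs use the same manipulation: an agent with no free chores copies the other agent's report.
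Fairness then prevents the mechanism from giving her any falsely claimed chore.

\begin{theorem}\label{theorem:det}
For two unweighted agents and $12$ chores with binary additive costs, no deterministic truthful mechanism always returns an EFX allocation.
\end{theorem}
\begin{proof}
Suppose that such a mechanism exists.
At $(\emptyset,\emptyset)$, it returns bundles $S_1$ and $S_2$ of size six.
At $(S_2,\emptyset)$, EFX allows agent $1$ at most three chores of $S_1$.
Let $T$ consist of three chores of $S_1$ that she does not receive, and let $Z=M\setminus T$.

At $(Z,\emptyset)$, agent $1$ can obtain cost zero by reporting $S_2$.
By truthfulness, agent $2$ receives all of $T$.
At $(\emptyset,Z)$, agent $2$ can obtain cost zero by reporting $\emptyset$, so agent $1$ receives all of $T$.
Hence an agent with an empty free set pays at least $3$ whenever the other agent reports $Z$.

At $(Z,Z)$, some agent receives at least two chores of $T$, and the other bundle costs her at most one.
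By EFX, her bundle contains no third chore.
If her true free set is empty, she can therefore reduce her cost to $2$ by reporting $Z$, a contradiction.
\end{proof}

Consequently, no distribution over deterministic truthful mechanisms is ex-post EFX.
So truthfulness in expectation cannot be strengthened to universal truthfulness in Theorems~\ref{theorem:cover} and~\ref{theorem:rr}.

\begin{theorem}\label{theorem:weighted}
For two agents with any weights $w_1\ne w_2$, there is a number of chores for which no TIE mechanism for binary additive costs is ex-post WEFX.
\end{theorem}
\begin{proof}
Assume that $\lambda=w_1/w_2>1$.
Let $b=2$ if $\lambda$ is an integer and $b=1$ otherwise.
Set $a=\lceil\lambda b\rceil-1$ and $k=a+2b$.
We claim that every integer $x$ with $x\le\lambda(k-x)$ satisfies
\begin{equation}\label{eq:ratio}
\frac xk<\frac{a}{a+b}.
\end{equation}
If $\lambda$ is not an integer, then $x\ge a+1$ would give $x\le\lambda<a+1$.
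So $x\le a$, and~\eqref{eq:ratio} follows.
If $\lambda$ is an integer, then $x\ge a+2$ would give $x\le2\lambda=a+1$.
So $x\le a+1$, and $(a+1)/(a+4)<a/(a+2)$ because $a\ge3$.

Suppose that a TIE and ex-post WEFX mechanism exists for $m=2k+1$.
Fix a set $S$ of $k+1$ chores and consider the profile $(S,\emptyset)$.
If agent $2$ received all of $S$, WEFX would require $\lambda k\le|X_1|\le k$.
So agent $1$ always holds a free chore, and $x=|X_1\setminus S|$ satisfies $x\le\lambda(k-x)$.
Let $T$ consist of the $a+b$ chores outside $S$ that she receives least often.
By~\eqref{eq:ratio}, $\Ex[|X_1\cap T|]<a$.

Let $Z=M\setminus T$.
At $(Z,\emptyset)$, agent $1$ could report $S$, so she receives fewer than $a$ chores of $T$ in expectation.
Hence the expected cost of agent $2$ exceeds $b$.

Now consider any outcome at $(Z,Z)$, and let $x_i=|X_i\cap T|$, so $x_1+x_2=a+b$.
WEFX requires $\lambda(x_2-1)\le x_1$ and $x_1-1\le\lambda x_2$.
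If $x_2\ge b+1$, the first inequality gives $\lambda b\le a-1$, which is false.
If $x_2\le b-1$, the second gives $a\le\lambda b-\lambda<\lambda b-1$, which is also false.
Thus $(x_1,x_2)=(a,b)$.
Since $\lambda b>a$, agent $2$ cannot hold a chore of $Z$.
She therefore receives exactly $b$ chores.
At the true profile $(Z,\emptyset)$ she gains by reporting $Z$, a contradiction.
\end{proof}

Together with Theorem~\ref{theorem:cover}, this settles the case of two agents with binary additive costs.
A TIE and ex-post WEFX mechanism exists for every number of chores if and only if their weights are equal.

\section{Conclusion and Open Problems}
For binary additive chores and equal entitlements, truthfulness in expectation is compatible with efficiency, ex-ante EF and ex-post EFX.
In polynomial time, we obtain all of these guarantees except for an expected envy of at most $1/n$.
Already for two agents, neither randomization nor equal entitlements can be given up.

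Two questions remain.
The first is whether a polynomial-time mechanism can meet all guarantees of Theorem~\ref{theorem:cover} exactly, or whether some hard covering problem is inherent in them.
The second is whether group strategyproofness in expectation, which is attainable with EF1~\cite{SC24}, is also attainable with EFX for three or more agents.

\end{document}
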